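# The Best Rate of Linear Moving Least Squares Regression over All Simulation Experiment Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Moving Least Squares (MLS) regression predicts a simulation response surface by fitting a weighted linear model at each prediction point. We ask how accurate this fit can be when the experimenter chooses the design points, the allocation of $N$ replications, and any nonnegative weights, all without reference to the output. For fixed dimension $d$ and independent outputs with variance bounded above and below, we determine up to constant factors the smallest worst-case mean squared error, averaged over interior prediction points. For polynomial surfaces with bounded coefficients and any fixed degree of at least three, it is $N^{-1+2/((d+1)(d+6))}$. For Hölder smoothness $\beta>3$, it is $N^{-2\beta/(2\beta+d+\xi)}$, where $\xi$ is explicit, positive and, for fixed $\beta$, exponentially small in $d$. For $d\ge2$ and polynomial surfaces, a Sobol design with a fixed number of replications per point is slower by a power of $N$. These results concern rates only: the constants depend on $d$, and the weights we construct are very unequal.

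## 1 Introduction

A simulation metamodel is built before anyone knows which scenarios will matter. The experimenter spends $N$ replications on a set of design points, and the output is later used to predict the response surface $y$ wherever a decision maker needs it. Moving Least Squares (MLS) regression makes each prediction by a separate weighted least squares fit. Salemi et al. [2014] develop MLS for simulations with a large number $d$ of design variables. Their weights are nonnegative, and their basic fit is linear because polynomials of higher degree have too many terms. Their bandwidths minimize a version of the approximate mean squared error (MSE) of Ruppert and Wand [1994], whose unconstrained minimum has order $N^{-4/(d+4)}$ when the pure second derivatives of $y$ are nonzero. Additional smoothness does not improve this order, whereas local polynomials of high degree attain $N^{-2\beta/(2\beta+d)}$ for smoothness $\beta$ [Stone, 1980].

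Salemi et al. [2014] stress that a simulation experimenter can place the design points and can replicate. They use this freedom to obtain plug-in estimates, and run their experiments on Sobol points with equal replications. This leaves open what the freedom is worth. How accurate can one weighted linear fit be if the experiment is designed for it?

Work on experiment design for local smoothing usually fixes a kernel and optimizes the limiting density of the design [Müller, 1984, Cheng et al., 1998, Panknin et al., 2021]. This improves the constant in the MSE. The same is true of optimizing a symmetric kernel [Fan et al., 1997]. The choice between replicating and adding design points has been studied for Gaussian process metamodels by Binois et al. [2019].

The closest earlier work on the order of the error is one-dimensional. Choi and Hall [1998] show that a local linear fit has third-order bias at a suitably displaced point, which gives the rate $N^{-6/7}$, and they obtain fourth-order bias by combining several fits. A single fit is limited because kernels of higher order need more sign changes [Gasser et al., 1985], while nonnegative weights allow only as many sign changes as the degree of the fit [Müller, 1987, Sidorenko and Riedel, 2018]. We know of no earlier result that optimizes the multivariate rate over designs.

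In this paper, we optimize over the design and the nonnegative weights together, and prove matching upper and lower bounds for every fixed $d$. Our criterion is the worst-case MSE averaged over interior prediction points. For Hölder smoothness $\beta>3$, the optimal rate is $N^{-2\beta/(2\beta+d+\xi)}$ for an explicit $\xi$ with
$$0<\xi\le(\beta-3)(1-1/\beta)^{d-1}.$$
Thus a linear fit never attains the rate of high-degree local polynomials, but the gap in the exponent is exponentially small in the dimension. For polynomial surfaces of fixed degree at least three, the optimal rate is $N^{-1+2/((d+1)(d+6))}$. This is $N^{-6/7}$, $N^{-11/12}$ and $N^{-17/18}$ in dimensions one, two and three.

The mechanism is geometric. The coefficients of a linear MLS predictor change sign only across one hyperplane. An accurate predictor needs a hyperplane that passes very close both to the prediction point and to well-replicated design points. We build such hyperplanes one direction at a time, using fewer replications for each new direction, and show by counting that no design does better. The successive approximation resembles that of Frank and Tardos [1987], and the truncated tensor product we use follows Smolyak [1963]. The counting argument borrows selection by squared distance from Deshpande et al. [2006].

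Our theorems describe the limits of the method and are not a recommendation for practice. The optimal weights conceal a high-order interpolation rule and can make the least squares problem badly conditioned. The lower bounds do not cover designs or weights chosen from the output, such as plug-in bandwidths.

Section 2 states the model, and Section 3 characterizes the predictors that nonnegative weights can produce. We present the design and weights in Section 4 and the theorems in Section 5. All proofs are in the appendix.

## 2 Experiment Design

The design space is $\mathbb X=[0,1]^d$. A design $\mathcal D$ consists of distinct points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb X$ and positive integer numbers of replications $R_1,\dots,R_n$. Its *budget* is $\sum_iR_i$. The sample averages $\bar Y_i$ are independent, with means $y(\mathbf x_i)$ and variances $\sigma^2(\mathbf x_i)/R_i$, where $\sigma^2$ is a fixed function lying between two positive constants. Prediction points lie in $\mathbb X_0=[0.1,0.9]^d$, the region used in the experiments of Salemi et al. [2014].

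The response surface belongs to a class $\mathcal F$ of one of two kinds.

- **Hölder case.** Here $\beta>3$ and $D=\lceil\beta\rceil-1$. The partial derivatives of $y$ of orders $0,\dots,D$ are bounded by one. Those of order $D$ are Hölder continuous with exponent $\beta-D$ and constant one.
- **Polynomial case.** Here $D\ge3$, and $y$ is a polynomial of degree at most $D$ with coefficients in $[-1,1]$.

We write $\|\cdot\|$ for the Euclidean norm. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $\mathcal F$ and the bounds on $\sigma^2$. All statements are for sufficiently large $N$.

## 3 Local Smoothing with Nonnegative Weights

### 3.1 Moving Least Squares Regression

Fix $\mathbf x_0\in\mathbb X_0$. Weights $w_1,\dots,w_n\ge0$ are *admissible* if the points with positive weight affinely span $\mathbb R^d$. They may depend on $\mathbf x_0$, $\mathcal D$ and $\mathcal F$, but not on the output. The MLS prediction is the value at $\mathbf x_0$ of the affine function $f$ that minimizes $\sum_iw_i(\bar Y_i-f(\mathbf x_i))^2$. It equals $\sum_i\Xi_i\bar Y_i$, where, with $\mathbf P(\mathbf x)=(1,\mathbf x^\top)^\top$,
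$$\Xi_i=w_i\mathbf P(\mathbf x_i)^\top\mathbf G^{-1}\mathbf P(\mathbf x_0),\qquad \mathbf G=\sum_iw_i\mathbf P(\mathbf x_i)\mathbf P(\mathbf x_i)^\top.\tag{1}$$
For any coefficients $\Xi$, the worst-case MSE over $\mathcal F$ is of order $B^2+v$, where
$$B=\sup_{y\in\mathcal F}\Big|\sum_i\Xi_iy(\mathbf x_i)-y(\mathbf x_0)\Big|,\qquad v=\sum_i\frac{\Xi_i^2}{R_i}.\tag{2}$$
Let $\mathcal R(\mathcal D,\mathbf x_0)$ be the infimum of the worst-case MSE over admissible weights. As an infimum of continuous functions of $\mathbf x_0$, it is measurable. Our criterion $\mathcal R(\mathcal D)$ is its average over $\mathbb X_0$.

### 3.2 Half-Space Rules

A *half-space rule* at $\mathbf x_0$ consists of coefficients $\Xi$ and an affine function $t$, with $\|\nabla t\|=1$ and a zero in $\mathbb X$, such that
$$\sum_i\Xi_if(\mathbf x_i)=f(\mathbf x_0)\ \text{ for all affine }f,\qquad \Xi_i\,t(\mathbf x_i)\ge0\ \text{ for all }i.\tag{3}$$
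Its *support* is the set of design points with $\Xi_i\ne0$.

**Lemma 3.1.** *The coefficients of every MLS predictor with admissible weights form a half-space rule. Conversely, a half-space rule is such a predictor if its support affinely spans $\mathbb R^d$ and avoids the hyperplane $t=0$.*

Applying a half-space rule to $t$ and to the cubic $t(\mathbf x)\|\mathbf x-\mathbf x_0\|^2$ gives
$$\tau:=t(\mathbf x_0)=\sum_i|\Xi_i||t(\mathbf x_i)|,\qquad \sum_i|\Xi_i||t(\mathbf x_i)|\,\|\mathbf x_i-\mathbf x_0\|^2\lesssim B.\tag{4}$$
No cancellation is possible in these sums. The design problem is to make the distance $\tau$ small, at most prediction points, without making $v$ large.

## 4 Moving Least Squares Procedure

The procedure has the following steps, which Sections 4.1–4.3 make precise.

1. Generate independent *basic designs* for the budgets $N/j^2$, $1\le j\le N^{1/4}$. Take their union and add $d+1$ fixed, affinely independent interior points with one replication each. Replace every point by two nearby copies, and run the simulation.
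2. For each prediction point $\mathbf x_0$:

   (a) Find the first basic design on which the **Direction Procedure** in the appendix succeeds. If there is none, interpolate at one copy of each added point.

   (b) Otherwise, compute the half-space rule (8) and move each coefficient to the copy on the appropriate side of the hyperplane.

   (c) Make the small correction described in the proof of Theorem 5.1, and fit a linear model with weights $w_i=\Xi_i/t(\mathbf x_i)$ on the support.

### 4.1 Scales

Let $\kappa=1/(\beta-1)$ in the Hölder case and $\kappa=0$ in the polynomial case, and put $a=2+(d+2)\kappa$. Define $e_{-1}=0$ and
$$e_k=e_{k-1}+\frac{1+ae_{k-1}}{d-k}\quad(0\le k\le d-1),\qquad\text{so that}\qquad 1+ae_{d-1}=\prod_{j=1}^d\Big(1+\frac aj\Big).\tag{5}$$
Set
$$E=\frac{(d+6)e_{d-1}+2}{d+2},\qquad
\gamma=\begin{cases}\dfrac{2\beta}{2\beta+d+\xi}\ \text{ with }\ \xi=\dfrac{\beta-3}{E}&\text{(Hölder case)},\\[3mm] \dfrac{2E}{1+2E}=1-\dfrac{2}{(d+1)(d+6)}&\text{(polynomial case)}.\end{cases}\tag{6}$$

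Let $h=N^{-1/(2\beta+d+\xi)}$ in the Hölder case and $h=1/(100Dd)$ in the polynomial case. In both cases, let
$$V=(Nh^{d+6})^{1/(1+2E)},\qquad \delta_k=hV^{-e_k},\qquad \rho=N^{-1/(d+6)},\qquad b=\delta_{d-1}\rho^2.\tag{7}$$
For $1\le k\le d-1$, let
$$r_k=h(h/\delta_{k-1})^\kappa,\qquad s_k=\delta_{k-1}/r_k,\qquad \omega_k=r_k\delta_k/\delta_{k-1}.$$
Up to constants, $\delta_k$ will be the distance from $\mathbf x_0$ to a $k$-dimensional flat spanned by design points, and $r_k$ the length of its $k$th spanning vector. The root MSE will be of order $b$.

### 4.2 Design Points and Replications

Let $\mathcal G$ be a uniformly random translate of $\delta_0\mathbb Z^d$. Independently, for $1\le k\le d-1$, let $U_k$ consist of $\lceil s_k^{-2}\rceil$ independent uniform points of $[0,\delta_0)^d$. For $S\subseteq\{1,\dots,d-1\}$ write $s_S=\prod_{k\in S}s_k$, and let $\mathcal S=\{S:s_S\ge b\}$.

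The basic design consists of those of the following points that lie in the interior of $\mathbb X$. Replications are added when points coincide.

- For each $S\in\mathcal S$, the points $\mathbf p+\sum_{k\in S}j_k\mathbf u_k$, with $\mathbf p\in\mathcal G$, $\mathbf u_k\in U_k$ and $j_k\in\{1,\dots,D\}$, receive $\lceil s_S^2/b^2\rceil$ replications each.
- The points of $\rho\mathbb Z^d$ receive $\lceil\rho^{-6}\rceil$ replications each.

For example, in the polynomial case with $d=2$ there are three groups, with about $N^{1/12}$, $N^{1/6}$ and $N^{1/4}$ points. Each group receives a constant share of the budget.

### 4.3 Coefficients

When it succeeds, the **Direction Procedure** returns a point $\mathbf p_0\in\mathcal G$ and linearly independent vectors $\mathbf g_k\in U_k+\delta_0\mathbb Z^d$, $1\le k\le d-1$. These define coordinates by
$$\mathbf x=\mathbf p_0+\sum_{k=1}^{d-1}u_k(\mathbf x)\mathbf g_k+t(\mathbf x)\boldsymbol\nu,$$
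where $\boldsymbol\nu$ is a unit vector orthogonal to the $\mathbf g_k$, oriented so that $\tau=t(\mathbf x_0)\ge0$.

We first interpolate within the hyperplane $t=0$. Let $\ell_0,\dots,\ell_D$ be the Lagrange polynomials for the nodes $0,\dots,D$. For a function $f$ of $(u_1,\dots,u_{d-1})$, put
$$P_kf=f|_{u_k=0},\qquad Q_kf=\sum_{j=1}^D\ell_j(u_k)\big(f|_{u_k=j}-f|_{u_k=0}\big).$$
Let $I_Sy$ be the result of applying $\prod_{k\in S}Q_k\prod_{k\notin S}P_k$ to the restriction of $y$ to the hyperplane. We regard it as a function on $\mathbb R^d$ that does not depend on $t$. The sum $I=\sum_SI_S$ over all $S$ is tensor-product interpolation of degree $D$.

We then correct for the distance to the hyperplane. Write each of the two points $\mathbf x_0\pm3\sqrt d\,\rho\boldsymbol\nu$ as a convex combination of the corners of its cell in $\rho\mathbb Z^d$. Averaging gives a convex combination $\mathbf x_0=\sum_{\mathbf q}\lambda_{\mathbf q}\mathbf q$. The coefficients $\Xi$ are defined by
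$$\sum_i\Xi_iy(\mathbf x_i)=\tau\sum_{\mathbf q}\lambda_{\mathbf q}\frac{y(\mathbf q)}{t(\mathbf q)}+\sum_{S\in\mathcal S}\Lambda(I_Sy),\qquad \Lambda f:=f(\mathbf x_0)-\tau\sum_{\mathbf q}\lambda_{\mathbf q}\frac{f(\mathbf q)}{t(\mathbf q)}.\tag{8}$$

## 5 Error Analysis

Throughout this section the model is that of Section 2, and $\gamma$ is given by (6).

### 5.1 The Optimal Rate

**Theorem 5.1.** *In both the Hölder and polynomial cases, there are designs $\mathcal D_N$ with budget at most $N$ such that $\mathcal R(\mathcal D_N)\lesssim N^{-\gamma}$. The fraction of their budget spent in any rectangle in $\mathbb X$ converges to the volume of that rectangle.*

**Theorem 5.2.** *In both cases, every design $\mathcal D$ with budget at most $N$ satisfies $\mathcal R(\mathcal D,\mathbf x_0)\gtrsim N^{-\gamma}$ on at least half of the volume of $\mathbb X_0$. Consequently, the infimum of $\mathcal R(\mathcal D)$ over these designs is of exact order $N^{-\gamma}$.*

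Table 1 compares the exponents. By (5),
$$E\ge e_{d-1}\ge1+ae_{d-2}=\prod_{j=2}^d(1+a/j)\ge(1+\kappa)^{d-1},$$
which gives the bound on $\xi$ stated in the introduction.

Table 1: Exponents of $1/N$ in the MSE.

| $d$ | symmetric kernel, $4/(d+4)$ | best linear fit, $\beta=4$ | local cubic fit, $\beta=4$ | best linear fit, polynomial case |
|---|---|---|---|---|
| 1 | 0.8000 | 0.8571 | 0.8889 | 6/7 |
| 2 | 0.6667 | 0.7885 | 0.8000 | 11/12 |
| 3 | 0.5714 | 0.7227 | 0.7273 | 17/18 |
| 5 | 0.4444 | 0.6146 | 0.6154 | 32/33 |

### 5.2 Sobol Designs

**Theorem 5.3.** *Consider the polynomial case with $d\ge2$. Let $\mathcal D$ consist of the first $n$ Sobol points, each with a fixed number $R$ of replications, and let $N=nR$. Then $\mathcal R(\mathcal D)\gtrsim N^{-1+1/\max\{d,6\}}$, with a constant that may also depend on $R$.*

For $d\ge2$ we have $1/\max\{d,6\}>2/((d+1)(d+6))$, so these designs lose a power of $N$ whatever admissible weights are used. Like the designs of Theorem 5.1, they have a uniform limiting density of simulation effort. That density is the only feature of the design, apart from its budget, that enters the usual approximate MSE. It therefore omits information that determines the attainable rate.

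## 6 Conclusion and Future Research

We determined the best average worst-case rate of a linear MLS predictor with nonnegative weights, over all designs fixed in advance, for polynomial surfaces of degree at least three and for Hölder smoothness above three. In the polynomial case with $d\ge2$, control of the experiment improves on a Sobol design with fixed replications by a power of the budget. It remains open how much of this gain survives a bound on the ratio of the positive weights, and what the optimal rates are for fits of higher degree or for prediction points on the boundary.

## A Appendix

**Proof of Lemma 3.1**

*Proof.* By (1), the predictor is exact on affine functions and $\Xi_i=w_if(\mathbf x_i)$ for a nonzero affine $f$. If $f$ has a zero in $\mathbb X$, take $t=f/\|\nabla f\|$. Otherwise the $\Xi_i$ have a common sign. They sum to one, so they are nonnegative, and we take $t$ to be the first coordinate.

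Conversely, put $w_i=\Xi_i/t(\mathbf x_i)>0$ on the support and $w_i=0$ elsewhere. These weights are admissible. If $t=\mathbf P^\top\mathbf c$, then $\mathbf G\mathbf c=\sum_i\Xi_i\mathbf P(\mathbf x_i)=\mathbf P(\mathbf x_0)$. Hence (1) returns $w_it(\mathbf x_i)=\Xi_i$. □

**Lemma A.1.** *The scales of Section 4.1 have the following properties.*

*(a) $V\to\infty$, $\;b^2\asymp N^{-\gamma}$, $\;Nb^2=\delta_0^{-d}=Vh^{-d}$, and $\rho^{d+2}=\delta_{d-1}^2\delta_0^d$.*

*(b) $(d-k)e_k=k+1+(a-1)\sum_{j=0}^{k-1}e_j$, and $r_k^k\omega_k^{d-k}=\delta_0^ds_k^2$.*

*(c) In the Hölder case, $s_kr_k^\beta=h^\beta=b$ and $r_k\to0$.*

*(d) The $\delta_k$ decrease, and $\delta_{d-1}\le\rho\le\delta_0\le h\le r_1\le\dots\le r_{d-1}\le1$. Also $\omega_k\le r_k$, $\;b\le s_k\to0$, and $\delta_{d-1}/h\le\prod_{k=0}^{d-2}(\delta_k/h)$.*

*Proof.* Since $(d+2)(1+2E)=(d+6)(1+2e_{d-1})$, we have $\rho=hV^{-(1+2e_{d-1})/(d+2)}$ and $b=h^3V^{-E}$. Together with $e_0=1/d$, these give the identities in (a). In the Hölder case $V=h^{-\xi}$, so $b=h^\beta$. In the polynomial case $V\asymp N^{1/(1+2E)}$. This proves (a).

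The first identity in (b) follows from (5) by induction. For the second,
$$r_k^k\omega_k^{d-k}=h^dV^{d\kappa e_{k-1}-(1+ae_{k-1})}=h^dV^{-1-2(1+\kappa)e_{k-1}}=\delta_0^ds_k^2.$$
Part (c) follows from $r_k^{\beta-1}=h^\beta/\delta_{k-1}\le\rho^2$. Part (d) follows from (a), (c) and the fact that the $e_k$ increase. Its last inequality uses (b) with $k=d-1$ and $a\ge2$. □

**Direction Procedure**

Input: $\mathbf x_0,\mathcal G,U_1,\dots,U_{d-1}$. Output: $\mathbf p_0,\mathbf g_1,\dots,\mathbf g_{d-1}$, or failure.

0. Let $\mathbf p_0$ be the point of $\mathcal G$ nearest to $\mathbf x_0$. Set $\mathbf z_0=\mathbf x_0-\mathbf p_0$ and $\mathcal H_0=\{\mathbf 0\}$. Perform Steps 1 and 2 for $k=1,\dots,d-1$.
1. Put $\mathbf n=\mathbf z_{k-1}/\|\mathbf z_{k-1}\|$. Let $\mathcal C_k$ be the set of vectors $\mathbf x'+\lambda\mathbf n+\mathbf x''$ with
$$\mathbf x'\in\mathcal H_{k-1},\quad\|\mathbf x'\|\le r_k,\quad r_k\le\lambda\le2r_k,\quad\mathbf x''\perp\mathcal H_{k-1}+\mathbb R\mathbf n,\quad\|\mathbf x''\|\le\omega_k.$$
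2. If $\mathcal C_k$ contains no point of $U_k+\delta_0\mathbb Z^d$, report failure. Otherwise let $\mathbf g_k$ be the lexicographically first such point. Set $\mathcal H_k=\mathcal H_{k-1}+\mathbb R\mathbf g_k$, and let $\mathbf z_k$ be the orthogonal projection of $\mathbf z_0$ onto $\mathcal H_k^\perp$.

Almost surely $\mathbf z_0$ and each selected $\mathbf x''$ are nonzero. Then every $\mathbf z_k$ is nonzero, so the procedure is well defined.

**Lemma A.2.** *There is a constant $c>0$ such that, for every $\mathbf x_0\in\mathbb X_0$, the Direction Procedure succeeds with probability at least $c$. When it succeeds,*
$$\|\mathbf g_k\|\le3r_k,\qquad\|\nabla u_k\|\lesssim1/r_k,\qquad|u_k(\mathbf x_0)|\lesssim s_k,\qquad\tau\le\sqrt d\,\delta_{d-1}.$$

*Proof.* Suppose that the procedure succeeds. The definition of $\mathcal C_k$ gives $\|\mathbf g_k\|\le3r_k$ and $\operatorname{dist}(\mathbf g_k,\mathcal H_{k-1})\ge r_k$. The matrix with columns $\mathbf g_k/r_k$ and $\boldsymbol\nu$ thus has bounded entries and determinant at least one in absolute value. Its inverse is bounded, which gives the bound on $\nabla u_k$.

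Since $\lambda\mathbf n+\mathbf x''\in\mathcal H_k$, we have $\|\mathbf z_k\|\le\|\mathbf z_{k-1}\|\omega_k/r_k$. Hence $\|\mathbf z_k\|\le\sqrt d\,\delta_k$, and $\tau=\|\mathbf z_{d-1}\|$ is bounded as claimed. The gradient of $u_k$ is orthogonal to $\mathcal H_{k-1}$, so $|u_k(\mathbf x_0)|=|\nabla u_k\cdot\mathbf z_{k-1}|\lesssim s_k$.

We now bound the probability of success. By Lemma A.1(b), $\mathcal C_k$ has volume $c_k\delta_0^ds_k^2$ for a constant $c_k>0$. Call step $k$ *resonant* if two distinct points of $\mathcal C_k$ differ by an element of $\delta_0\mathbb Z^d$. Given the earlier steps, a nonresonant step succeeds with probability
$$1-(1-c_ks_k^2)^{\lceil s_k^{-2}\rceil}\ge1-\exp(-c_k).$$
Resonance requires a nonzero $\mathbf m\in\delta_0\mathbb Z^d$, with $\|\mathbf m\|\le6r_k$, within distance $2\omega_k$ of the $k$-dimensional space $\mathcal H'=\operatorname{span}(\mathbf z_0,\mathbf g_1,\dots,\mathbf g_{k-1})$.

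Given the earlier steps, the probability that $\mathbf g_j$ lies in a measurable set $A\subseteq\mathcal C_j$ is at most the expected number of points of $U_j+\delta_0\mathbb Z^d$ in $A$. That number is at most $2c_j\operatorname{vol}(A)/\operatorname{vol}(\mathcal C_j)$. Consider the reference distribution under which $\mathbf z_0$ is uniform on the ball of radius $\sqrt d\,\delta_0$ about the origin and each $\mathbf g_j$ is uniform on $\mathcal C_j$. On the event that step $k$ is reached, the distribution of $(\mathbf z_0,\mathbf g_1,\dots,\mathbf g_{k-1})$ is at most a constant times the reference distribution.

The reference distribution is invariant under rotations, so under it $\mathcal H'$ is a uniformly random subspace. The probability of reaching a resonant step $k$ is therefore
$$\lesssim\sum_{\mathbf m\in\delta_0\mathbb Z^d,\ 0<\|\mathbf m\|\le6r_k}\Big(\frac{\omega_k}{\|\mathbf m\|}\Big)^{d-k}\lesssim\frac{r_k^k\omega_k^{d-k}}{\delta_0^d}=s_k^2\to0.$$
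If $\pi_k$ is the probability of completing step $k$, then $\pi_0=1$ and $\pi_k\ge(1-\exp(-c_k))(\pi_{k-1}-o(1))$, uniformly in $\mathbf x_0$. □

**Lemma A.3.** *The basic design has budget $\lesssim N$. When the Direction Procedure succeeds, (8) is a half-space rule on this design with $B\lesssim b$ and $v\lesssim b^2$.*

*Proof.* Each $S\in\mathcal S$ contributes $\lesssim\delta_0^{-d}s_S^{-2}$ points with at most $2s_S^2/b^2$ replications each. Its cost is $\lesssim\delta_0^{-d}b^{-2}=N$. The grid $\rho\mathbb Z^d$ costs $\lesssim\rho^{-d-6}=N$.

By Lemma A.1(d), $\mathcal S$ is closed under taking subsets and contains all sets of size at most one. The operator $I_S$ uses the nodes $\mathbf p_0+\sum_{k\in S'}j_k\mathbf g_k$ with $S'\subseteq S$ and $1\le j_k\le D$. These lie within $\sqrt d\,\delta_0+3D\sum_{k\in S}r_k<0.1$ of $\mathbf x_0$, so they are design points when $S\in\mathcal S$.

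The corners $\mathbf q$ satisfy $\|\mathbf q-\mathbf x_0\|\le4\sqrt d\,\rho$ and $|t(\mathbf q)|\ge\rho$. Their coefficients have the sign of $t(\mathbf q)$ or vanish, and all other nodes have $t=0$. This gives the sign condition in (3).

For $j\ge1$ and bounded $u$ we have $|\ell_j(u)|\lesssim|u|$. Lemma A.2 gives $|u_k(\mathbf q)|\lesssim(\delta_{k-1}+\rho)/r_k$. The coefficients of the functional $y\mapsto\Lambda(I_Sy)$ are therefore
$$\lesssim s_S+\frac{\delta_{d-1}}\rho\prod_{k\in S}\frac{\delta_{k-1}+\rho}{r_k}\lesssim s_S.\tag{9}$$
For the last step, expand $(\delta_{d-1}/\rho)\prod_{k\in S}(\delta_{k-1}+\rho)$ and use Lemma A.1(d). The term that takes no factor $\rho$ from the product is at most $\prod_{k\in S}\delta_{k-1}$. Every other term is at most $\delta_{d-1}h^{|S|-1}\le\prod_{k\in S}\delta_{k-1}$.

A node with index set $S'$ thus has total coefficient $\lesssim s_{S'}$ and at least $s_{S'}^2/b^2$ replications. A corner has coefficient $\lesssim\delta_{d-1}/\rho=b\rho^{-3}$ and at least $\rho^{-6}$ replications. The number of nodes and corners is bounded, so $v\lesssim b^2$.

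The error of the rule on a function $y$ is
$$-\Lambda(y-Iy)-\sum_{S\notin\mathcal S}\Lambda(I_Sy).\tag{10}$$
If $y$ is affine, then $I_Sy=0$ for $|S|\ge2$, and $y-Iy$ is a multiple of $t$. Since $\Lambda t=0$, the rule is exact on affine functions.

For $y\in\mathcal F$, the sum in (10) is $\lesssim b$ by (9). Let $T$ be the Taylor polynomial of degree $D$ of $y$ at $\mathbf x_0$. Then $IT(\mathbf x)=T(\mathbf x-t(\mathbf x)\boldsymbol\nu)$, so $T-IT=tG$ for a polynomial $G$ with bounded coefficients. Because $\sum_{\mathbf q}\lambda_{\mathbf q}\mathbf q=\mathbf x_0$,
$$|\Lambda(T-IT)|=\tau\Big|G(\mathbf x_0)-\sum_{\mathbf q}\lambda_{\mathbf q}G(\mathbf q)\Big|\lesssim\delta_{d-1}\rho^2=b.$$
This completes the polynomial case.

In the Hölder case, $f=y-T$ satisfies $|f(\mathbf x)|\lesssim\|\mathbf x-\mathbf x_0\|^\beta$. Hence $|\Lambda f|+|\Lambda(I_\emptyset f)|\lesssim h^\beta=b$. If $S$ has largest element $k$, then (9) gives $|\Lambda(I_Sf)|\lesssim s_kr_k^\beta=b$. □

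**Proof of Theorem 5.1**

*Proof.* Form the union $\mathcal D$ described in Step 1 of Section 4, before the points are copied. Its budget is $\lesssim N$. Put $Z(\mathbf x_0)=j^2N^{-\gamma}$ if the Direction Procedure first succeeds on the $j$th basic design, and $Z(\mathbf x_0)=1$ if it never succeeds. In the first case, Lemma A.3 supplies a half-space rule with $B^2+v\lesssim Z(\mathbf x_0)$. By Lemma A.2 and independence,
$$\mathrm E\,Z(\mathbf x_0)\le N^{-\gamma}\sum_{j\ge1}j^2(1-c)^{j-1}+(1-c)^{\lfloor N^{1/4}\rfloor}\lesssim N^{-\gamma}.$$
Fix a realization for which the integral of $Z$ over $\mathbb X_0$ is $\lesssim N^{-\gamma}$.

Choose a unit vector $\mathbf v$ that is parallel to none of the finitely many hyperplanes spanned by design points. Obtain $\mathcal D^\varepsilon$ by replacing each $\mathbf x_i$ with the two points $\mathbf x_i\pm\varepsilon\mathbf v$, each with $R_i$ replications. Interpolation at copies of the $d+1$ added points shows that $\mathcal R(\mathcal D^\varepsilon,\mathbf x_0)\lesssim1$, uniformly in $\mathbf x_0$ and small $\varepsilon$.

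Almost every $\mathbf x_0$ lies outside the affine hull of every set of at most $d$ points of $\mathcal D$. Fix such an $\mathbf x_0$ at which the procedure succeeds. Since $\mathbf x_0=\sum_i\Xi_i\mathbf x_i$ and $\sum_i\Xi_i=1$, the support of its rule affinely spans $\mathbb R^d$. The hyperplane $t=0$ is spanned by the design points $\mathbf p_0$ and $\mathbf p_0+\mathbf g_k$, so $\nabla t\cdot\mathbf v\ne0$.

Move each nonzero $\Xi_i$ to the copy of $\mathbf x_i$ at which $\Xi_it$ is larger. This product is now strictly positive. Exactness on affine functions is disturbed by $O(\varepsilon)$. We restore it by changing the coefficients at $d+1$ affinely independent support points by $O(\varepsilon)$, where the constants may depend on $\mathcal D$ and $\mathbf x_0$. For small $\varepsilon$ no sign changes, so by Lemma 3.1 the result is an MLS predictor.

The class $\mathcal F$ is uniformly bounded and uniformly Lipschitz, so $B$ and $v$ converge to their original values as $\varepsilon\to0$. Thus $\limsup_{\varepsilon\to0}\mathcal R(\mathcal D^\varepsilon,\mathbf x_0)\lesssim Z(\mathbf x_0)$ almost everywhere. By the reverse Fatou lemma, $\mathcal R(\mathcal D^\varepsilon)\lesssim N^{-\gamma}$ for some $\varepsilon<1/N$. Replacing $N$ by a small constant multiple of $N$ meets the budget.

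Finally, each basic design is a union of translated cubic lattices restricted to the cube, with constant replications on each lattice. The spacings tend to zero uniformly, because $N/j^2\ge\sqrt N$. This proves the statement about rectangles. □

For the lower bounds, fix a design with budget at most $N$. Call $\mathbf x_0\in\mathbb X_0$ *regular* if it lies in the affine hull of no set of at most $d$ design points and
$$\sum_{i:\,\|\mathbf x_i-\mathbf x_0\|\le r}R_i\le ANr^d\qquad\text{for all }r>0.$$
By the Vitali covering lemma, the last condition fails on a set of volume $\lesssim1/A$. Fix the constant $A$ so that at least three quarters of $\mathbb X_0$ is regular. At a regular point the support of a half-space rule cannot lie in a hyperplane, so $\tau>0$ by (4).

**Lemma A.4.** *Let $\mathbf x_0$ be regular and let $0<\tau_*\le\delta$. A half-space rule at $\mathbf x_0$ with $v\le1/(N\delta^d)$ and $\tau\ge\tau_*$ satisfies $B\gtrsim\tau_*(\tau_*^2\delta^d)^{2/(d+2)}$.*

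*Proof.* Define $r>0$ by $\tau r^2=2\sum_i|\Xi_i||t(\mathbf x_i)|\|\mathbf x_i-\mathbf x_0\|^2$. By (4), $B\gtrsim\tau r^2$. By Markov's inequality, the points within distance $r$ of $\mathbf x_0$ contribute at least $\tau/2$ to $\sum_i|\Xi_i||t(\mathbf x_i)|$. At these points $|t|\le\tau+r$, so the Cauchy–Schwarz inequality gives
$$\tau^2/4\le(\tau+r)^2vANr^d\le A(\tau+r)^2(r/\delta)^d.$$
If $r\ge\tau$, then $r^{d+2}\gtrsim\tau^2\delta^d$. If $r<\tau$, then $r\gtrsim\delta$. In both cases $r^{d+2}\gtrsim\tau_*^2\delta^d$. □

**Lemma A.5.** *There is a constant $\epsilon\in(0,1]$ with the following property. The regular points that have a half-space rule with $B\le b$, $v\le b^2$ and $\tau\le\epsilon\delta_{d-1}$ lie in a set of volume at most $\operatorname{vol}(\mathbb X_0)/4$.*

*Proof.* We will choose constants $\epsilon_0,\dots,\epsilon_{d-1}\in(0,1]$ and take $\epsilon=\epsilon_{d-1}$. Implied constants do not depend on these choices. Fix a regular $\mathbf x_0$ and a rule as in the statement.

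*Step 1: Localization.* For a constant $L\ge1$, let $r(\Delta)=L^2h(h/\Delta)^\kappa$. If $0<\Delta\le Lh$, then $r(\Delta)\ge Lh\ge\Delta$. We claim that, for large $L$ and every flat $F$ whose distance $\Delta$ from $\mathbf x_0$ lies in $(0,Lh]$,
$$\sum_{\|\mathbf x_i-\mathbf x_0\|\le Lh}|\Xi_i|\ge\frac34,\qquad\sum_{\|\mathbf x_i-\mathbf x_0\|\le r(\Delta)}|\Xi_i|\operatorname{dist}(\mathbf x_i,F)\ge\frac{3\Delta}4.\tag{11}$$

Let $f$ be the affine function with unit gradient that vanishes on $F$ and equals $\Delta$ at $\mathbf x_0$. Then $|f|\le\operatorname{dist}(\cdot,F)$. If a radius in (11) is at least $\sqrt d$, the corresponding sum includes every design point, and the inequality follows from exactness on $1$ or on $f$. This covers the polynomial case, where $h$ is constant.

For the remaining case, fix a smooth $\psi$ supported in the unit ball, with $0\le\psi\le1=\psi(\mathbf 0)$. Put $\psi_r(\mathbf x)=\psi((\mathbf x-\mathbf x_0)/r)$. For $r\le\sqrt d$, a constant multiple of $r^\beta\psi_r$ lies in $\mathcal F$. If also $r\ge\Delta$, so does a constant multiple of $r^{\beta-1}f\psi_r$. Since $B\le h^\beta$, the errors of the rule on $\psi_{Lh}$ and on $f\psi_{r(\Delta)}$ are $\lesssim L^{-\beta}$ and $\lesssim L^{2-2\beta}\Delta$, with constants independent of $L$. This proves (11) for a large $L$, which we now fix.

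*Step 2: A tree of design points.* For an affinely independent sequence $\pi=(\mathbf p_0,\dots,\mathbf p_k)$ of design points, let $F_j$ be the affine hull of $\mathbf p_0,\dots,\mathbf p_j$. Define
$$\Delta_j=\operatorname{dist}(\mathbf x_0,F_j),\qquad H_j=\operatorname{dist}(\mathbf p_j,F_{j-1}),\qquad W(\pi,\mathbf x_0)=4b^2R(\mathbf p_0)\prod_{j=1}^k\frac{4b^2R(\mathbf p_j)H_j^2}{\Delta_{j-1}^2},$$
where $R(\mathbf p)$ is the number of replications at $\mathbf p$. The $\Delta_j$ are nonincreasing, and they are positive for $j\le d-1$. Call $\pi$ *local* if
$$\|\mathbf p_0-\mathbf x_0\|\le Lh,\qquad\|\mathbf p_j-\mathbf x_0\|\le r(\Delta_{j-1})\quad(1\le j\le k).$$
Consider the tree of local sequences that also satisfy
$$|t(\mathbf p_0)|\le4\tau,\qquad|t(\mathbf p_j)|\le4\tau H_j/\Delta_{j-1}\quad(1\le j\le k).\tag{12}$$

By (4), the points excluded by (12) contribute at most $1/4$ and $\Delta_{j-1}/4$ to the respective sums in (11), taken with $F=F_{j-1}$. The Cauchy–Schwarz inequality and $v\le b^2$ then give
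$$\sum_{\mathbf p_0}R(\mathbf p_0)\ge\frac1{4b^2},\qquad\sum_{\mathbf p_j}R(\mathbf p_j)H_j^2\ge\frac{\Delta_{j-1}^2}{4b^2},$$
where each sum runs over the permitted choices of the next point. Thus the sequences of length one have total weight $W$ at least one, and the extensions of any sequence have at least its weight in total.

Stop each sequence at the first $k\le d-2$ with $\Delta_k\le\epsilon_k\delta_k$, or at $k=d-1$ if there is no such $k$. The stopped sequences have total weight at least one.

*Step 3: Sequences that reach $k=d-1$.* We claim that these satisfy
$$\Delta_{d-1}\le C_1\epsilon_{d-1}\delta_{d-1}\Pi,\qquad\Pi=\prod_{j=1}^{d-1}\frac{r(\Delta_{j-1})}{H_j},\tag{13}$$
for a constant $C_1$. Apply the Gram–Schmidt process to the vectors $\mathbf p_j-\mathbf p_0$, and complete the result to an orthonormal basis. Let $t_1,\dots,t_d$ be the coordinates of $\nabla t$ in this basis. The $j$th coordinate of $\mathbf x_0-\mathbf p_0$ is at most $\Delta_{j-1}$ in absolute value, with equality for $j=d$.

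Locality gives $H_j\le\|\mathbf p_j-\mathbf p_0\|\le2r(\Delta_{j-1})$. Expanding $t(\mathbf p_j)-t(\mathbf p_0)$ in the basis and using (12), we obtain
$$\Delta_{j-1}|t_j|\le\frac{r(\Delta_{j-1})}{H_j}\Big(12\tau+2\sum_{i<j}\Delta_{i-1}|t_i|\Big),\qquad1\le j\le d-1.$$
Every factor of $\Pi$ is at least $1/2$, so induction gives $\Delta_{j-1}|t_j|\lesssim\tau\Pi$ for $j<d$. Expanding $t(\mathbf x_0)-t(\mathbf p_0)$ gives the same bound for $j=d$. Since $\sum_jt_j^2=1$ and $\Delta_{d-1}\le\Delta_{j-1}$, it follows that $\Delta_{d-1}\lesssim\tau\Pi$. This proves (13).

*Step 4: Counting.* Let $\Phi_k(\mathbf x_0)$ be the total weight of all local sequences $(\mathbf p_0,\dots,\mathbf p_k)$ such that

- $\Delta_j>\epsilon_j\delta_j$ for all $j<k$, and
- $\Delta_k\le\epsilon_k\delta_k$ if $k<d-1$, or (13) holds if $k=d-1$.

These functions are measurable and do not depend on the rule. Steps 2 and 3 show that $\sum_k\Phi_k\ge1$ at every point described in the lemma. It remains to bound the integral of $\Phi_k$ over the regular points.

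Fix integers $l_0,\dots,l_{k-1}\ge0$. Put $\theta_j=2^{l_j}\epsilon_j\delta_j$ and $\varrho_j=r(\theta_{j-1})$, and consider the terms with $\theta_j<\Delta_j\le2\theta_j$ for all $j<k$. For these terms, $\varrho_j\ge Lh$ and $H_j\le\|\mathbf p_j-\mathbf p_0\|\le2\varrho_j$.

For a fixed sequence, Gram–Schmidt coordinates show that the contributing points $\mathbf x_0$ have volume
$$\lesssim\theta_0\cdots\theta_{k-1}(\epsilon_k\delta_k)^{d-k},$$
with an additional factor $\prod_j\varrho_j/H_j$ if $k=d-1$. The factors $H_j^2$ in $W$ absorb this additional factor. In either case,
$$\int W\,d\mathbf x_0\lesssim b^2R(\mathbf p_0)\,(\epsilon_k\delta_k)^{d-k}\prod_{j=1}^k\frac{b^2R(\mathbf p_j)\varrho_j^2}{\theta_{j-1}}.$$

Any $\mathbf p_0$ that contributes is within $Lh$ of a regular point. The ball of radius $2\varrho_j$ about $\mathbf p_0$ therefore holds at most $AN(3\varrho_j)^d$ replications. Summing over $\mathbf p_1,\dots,\mathbf p_k$ and then over $\mathbf p_0$ bounds the contribution by a constant times
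$$(Nb^2)^{k+1}(\epsilon_k\delta_k)^{d-k}\prod_{j=0}^{k-1}\frac{r(\theta_j)^{d+2}}{\theta_j}\asymp V^{k+1}\big(\epsilon_kV^{-e_k}\big)^{d-k}\prod_{j=0}^{k-1}\big(2^{l_j}\epsilon_jV^{-e_j}\big)^{1-a}.$$
Here we used $Nb^2=Vh^{-d}$ and $r(\theta)^{d+2}/\theta\asymp h^{d+1}(\theta/h)^{1-a}$, so that the powers of $h$ cancel. The powers of $V$ cancel by Lemma A.1(b).

Since $a\ge2$, the sums over the $l_j$ converge. Hence
$$\int_{\text{regular}}\Phi_k\lesssim\epsilon_k^{d-k}\prod_{j<k}\epsilon_j^{1-a}.$$
Choose $\epsilon_0,\dots,\epsilon_{d-1}$ in this order so that each integral is at most $\operatorname{vol}(\mathbb X_0)/(4d)$. Markov's inequality completes the proof. □

**Proof of Theorem 5.2**

*Proof.* At least half of $\mathbb X_0$ consists of regular points outside the set in Lemma A.5. At such a point, consider any MLS predictor, which is a half-space rule by Lemma 3.1. If $B>b$ or $v>b^2$, its worst-case MSE is $\gtrsim b^2$.

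Otherwise $\tau>\epsilon\delta_{d-1}$ and $v\le1/(N\delta_0^d)$. Lemma A.4 with $\tau_*=\epsilon\delta_{d-1}$ and $\delta=\delta_0$, together with Lemma A.1(a), gives $B\gtrsim\delta_{d-1}\rho^2=b$. Since $b^2\asymp N^{-\gamma}$, this proves the lower bound. Theorem 5.1 supplies the matching upper bound. □

**Proof of Theorem 5.3**

*Proof.* By Sobol [1967], there is an integer $m_0$, depending only on the $d$-dimensional sequence, with the following property. For $m\ge m_0$, every half-open dyadic box in $\mathbb X$ of volume $2^{m_0-m}$ contains exactly $2^{m_0}$ of the first $2^m$ points. Hence $\mathbb X$ can be divided into cubes of side $\asymp n^{-1/d}$, each containing a bounded number of design points. Counting the cubes that meet a slab of half-width $s$ shows that it holds $\lesssim N(s+N^{-1/d})$ replications.

Let $M=\eta N^{1/\max\{d,6\}}$ for a small constant $\eta\le1$. Consider a half-space rule at a regular point. If $v>M/N$, its MSE is already of the claimed order, so suppose that $v\le M/N$.

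By (3) and (4), the points with $|t|\le2\tau$ have $\sum|\Xi_i|\ge1/2$. By the Cauchy–Schwarz inequality, they hold at least $N/(4M)$ replications. For small $\eta$, the slab bound therefore forces $\tau\gtrsim1/M$.

Apply Lemma A.4 with $\delta=M^{-1/d}$ and $\tau_*$ a small constant multiple of $1/M$. It gives $B\gtrsim M^{-1-6/(d+2)}\ge M^{-5/2}$. Since $M^6\le N$, we have $B^2\gtrsim M/N$. Thus $\mathcal R(\mathcal D,\mathbf x_0)\gtrsim M/N$ at every regular point. □
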